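# BANDWIDTH THRESHOLDS AND A BARTLETT CORRECTION FOR THE WILCOXON-TYPE GENERALIZED LIKELIHOOD RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feng, Wang, Zhang, and Zou (2016) obtained a nuisance-free normal limit for the Wilcoxon-type generalized likelihood ratio, assuming finite Fisher information and a bandwidth with $nh^{3/2}\to\infty$. For a simple null hypothesis, i.i.d. errors and a compactly supported kernel, we weaken these two requirements to an error density of bounded variation and $nh/\log n\to\infty$. The statistic remains asymptotically normal with the same variance, but its center can move. For symmetric densities whose squared $L_2$ modulus of continuity is of order $|t|^s$, $1\le s<2$, the Wilks phenomenon holds if and only if $nh^{1+1/s}\to\infty$. A permutation Bartlett correction restores it over the whole bandwidth range, without symmetry and without estimating the Wilcoxon parameter. For symmetric errors with finite Fisher information, we find the local power of a sign-change version over the same range.

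*Key words and phrases:* Bartlett correction, leave-one-out expansion, local Walsh-average regression, varying-coefficient model, Wilks phenomenon.

## 1. Introduction

A nonparametric test is easiest to use when its null distribution involves no unknown feature of the model. We ask how far this property extends for a rank-based test. Let $(Y_i,X_i,U_i)$, $i\le n$, be i.i.d. observations from the varying-coefficient model

$$Y=\theta(U)^TW+\varepsilon,\qquad W=(1,X^T)^T\in\mathbb R^{p+1},\tag{1.1}$$

with $\varepsilon$ independent of $(X,U)$. For a known function $\theta_0$, the problem is to test

$$H_0:\theta=\theta_0\quad\text{versus}\quad H_1:\theta\ne\theta_0.\tag{1.2}$$

The generalized likelihood ratio (GLR) test of Fan, Zhang, and Zhang (2001) compares the residual sum of squares under $H_0$ with that of a local linear fit with bandwidth $h$. Feng et al. (2016) replaced squared loss by a Wilcoxon-type dispersion, both in the comparison and in the fit. Their main theorem states that the resulting statistic (WGLR) has the Wilks property

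$$\sigma_n^{-1}(\lambda_n-\mu_n)\xrightarrow{d}N(0,1),\tag{1.3}$$

where $\mu_n\asymp h^{-1}$ and $\sigma_n\asymp h^{-1/2}$ do not depend on the error law or the design density. They assume finite Fisher information and $nh^{3/2}\to\infty$. Since $\mu_n/\sigma_n\to\infty$, a small relative error in the mean can destroy (1.3). Its range of validity is therefore a second-order question about a nonsmooth estimator.

We study this question for error densities of bounded variation, compactly supported kernels, and $nh/\log n\to\infty$. Under the conditions of Section 2.1, we prove the following.

1. The WGLR is asymptotically normal with variance $\sigma_n^2$ throughout this range (Theorem 1).
2. Up to a remainder of order $(nh^{3/2})^{-1}$ times a logarithmic factor, its standardized bias is controlled by the $L_2$ modulus of continuity of the error density. For symmetric errors the upper and lower bounds match (Theorem 2). For uniform errors, for example, (1.3) holds if and only if $nh^2\to\infty$.
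3. After a data-driven rescaling, (1.3) holds throughout the range, with the same $\mu_n$ and $\sigma_n$ (Theorem 3). The effective number of fitted parameters can thus be $o(n/\log n)$ rather than $o(n^{2/3})$.
4. For symmetric errors with finite Fisher information, rescaling by sign changes retains the Wilcoxon efficiency throughout the range (Theorem 4).

The local smoother is due to Feng, Zou, and Wang (2012) and Shang, Zou, and Wang (2012). Feng et al. (2015) used a similar statistic to compare regression curves. The tests of Zheng (1996) and Wang and Qu (2007) are quadratic forms in null residuals or their ranks, and involve no nonlinear local fit. For smooth likelihoods of growing dimension, the range of Wilks' theorem has been studied by Portnoy (1988), He et al. (2021), and Chardon, Pathak, and Zhivotovskiy (2026). We know of no earlier necessary condition for the WGLR, nor of a limit theorem for it without $nh^{3/2}\to\infty$.

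Several of our tools are borrowed. Leave-one-out expansions were used for robust regression by El Karoui et al. (2013), and Bartlett factors were estimated by resampling in Rocke (1989). Sign changes were used to calibrate regression tests by Rohde (2008), among others. The main new step is Lemma 3, which removes the rough part of the rank score from the expectation of the estimator.

## 2. Methodology

### 2.1. The statistic and its null distribution

Let $G$ and $g$ be the distribution function and density of $\varepsilon$. Let $\gamma=g*g$ be the density of $\varepsilon_1+\varepsilon_2$, and put

$$\gamma_0=\gamma(0),\quad \psi(x)=1-2G(-x),\quad \xi(x)=\frac{\psi(x)}{2\gamma_0},\quad \tau^2=E\xi(\varepsilon)^2,\quad N=nh.$$

Here $\tau$ is the Wilcoxon parameter. For a point $u$, let $w_j=K\{(U_j-u)/h\}$ and $z_j=(W_j^T,W_j^T(U_j-u)/h)^T$. The local Walsh-average estimator $\hat\theta(u)$ consists of the first $p+1$ coordinates of the minimizer of

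$$\sum_{i\le j}w_iw_j\,|Y_i+Y_j-(z_i+z_j)^Tt|.\tag{2.1}$$

If there are several minimizers, we take the one of least norm. With $y_i=Y_i-\theta_0(U_i)^TW_i$ and $\hat\varepsilon_i=Y_i-\hat\theta(U_i)^TW_i$, the WGLR is

$$\lambda_n=\frac{1}{2\gamma_0\tau^2(n+1)}\sum_{i\le j}\big(|y_i+y_j|-|\hat\varepsilon_i+\hat\varepsilon_j|\big).\tag{2.2}$$

We call this the *direct* version. In the *reparameterized* version, which follows the bias correction of Fan and Zhang (2004), (2.1) is applied to the $y_i$, and the $\hat\varepsilon_i$ are the residuals of that fit. Theorems 1–3 cover both versions, under the following conditions.

**(C1)** $U$ is supported on a compact interval $\Omega$, where its density $f$ is Lipschitz and positive. $X$ is bounded, and $\Sigma(u)=E(WW^T\mid U=u)$ is Lipschitz and positive definite on $\Omega$.

**(C2)** $K$ is a symmetric probability density supported on $[-1,1]$, with $K\le K(0)<\infty$.

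**(C3)** $g$ has bounded variation, $P(\varepsilon_1+\varepsilon_2\ge0)=1/2$, and $\gamma_0>0$.

**(C4)** $h\to0$ and $nh/\log n\to\infty$. For the direct version only, $\theta_0$ is twice continuously differentiable and $nh^{9/2}\to0$.

The constants in (1.3) are

$$\mu_n=\frac{(p+1)|\Omega|}{h}\Big\{K(0)-\frac12\int K^2\Big\},\qquad \sigma_n^2=\frac{2(p+1)|\Omega|}{h}\int\Big(K-\frac12K*K\Big)^2.$$

**Theorem 1.** *Assume (C1)–(C4) and $H_0$. There are centerings $m_n$, depending on the data only through the design $\{(X_i,U_i)\}$, such that $m_n/\mu_n\xrightarrow{p}1$ and*

$$\sigma_n^{-1}(\lambda_n-m_n)\xrightarrow{d}N(0,1).$$

*The convergence also holds conditionally on the design, in probability.*

**Remark 1.** Finite Fisher information $I_g$ implies bounded variation, because $\int|g'|\le I_g^{1/2}$. Every bounded unimodal density also has bounded variation. We need no moments of $\varepsilon$, and we drop the condition $E(X\mid U)=0$ of Feng et al. (2016). On the other hand, (C2) is narrower than their kernel condition and excludes the Gaussian kernel.

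**Remark 2.** In (2.2) we keep the factor $1/2$ of the Walsh averages. It is present in the artificial likelihood (2.1) of Feng et al. (2016), but not in their display (2.4). The constants $\mu_n$ and $\sigma_n$ belong to the normalization used here.

### 2.2. When the Wilks phenomenon holds

It remains to compare $m_n$ with $\mu_n$. For $Z\sim N(0,1)$, define

$$\omega(x)=\frac12E\int\{g(t+\sqrt x\,Z)-g(t)\}^2dt,\qquad \kappa_n=h^{-1/2}\,\omega(1/N).$$

Under (C3), $\omega(x)=O(x^{1/2})$ as $x\to0$. Under finite Fisher information, $\omega(x)\asymp x$.

**Theorem 2.** *Assume (C1)–(C4) and $H_0$. For an absolute constant $c_0$,*

$$\frac{m_n-\mu_n}{\sigma_n}=d_{1n}+O_p\Big(\frac{\log^{c_0}N}{nh^{3/2}}\Big)+o_p(1),$$

*where $|d_{1n}|\le C\kappa_n$ for a constant $C$. If $g$ is symmetric about zero, then also $P(d_{1n}\ge c\kappa_n)\to1$ for some $c>0$.*

An explicit formula for $d_{1n}$ is given in Appendix C.

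**Corollary 1.** *Assume (C1)–(C4) and $H_0$.*

*(i) Suppose $nh^{3/2}/\log^{c_0}n\to\infty$. Then $\kappa_n\to0$ is sufficient for (1.3). For symmetric $g$ it is also necessary.*

*(ii) Suppose $g$ is symmetric and $\omega(x)\asymp x^{s/2}$ as $x\to0$, with $1\le s<2$. Then (1.3) holds if and only if $nh^{1+1/s}\to\infty$. If $nh^{1+1/s}\to0$, the size of the test calibrated by (1.3) tends to one.*

The densities $g(t)\propto(1-t^2)^a$ on $[-1,1]$, $0\le a<1/2$, satisfy $\|g(\cdot+t)-g\|_2^2\asymp|t|^{1+2a}$ as $t\to0$. Hence every $s\in[1,2)$ occurs. With uniform errors and $h=n^{-3/5}$, the bandwidth condition of Feng et al. (2016) holds, yet the size tends to one. Their information condition therefore cannot simply be deleted.

### 2.3. Implementation

Generate $B$ data sets $Y_i^*=\theta_0(U_i)^TW_i+y_i^*$ on the observed design, independently given the data, in one of two ways.

* *Permutations:* $(y_i^*)$ is a uniformly random permutation of $(y_i)$.
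* *Sign changes:* $y_i^*=\pm y_i$, with independent fair signs.

Let $\hat m_n$ be the average of the $B$ resulting values of (2.2), and set

$$\lambda_n^{c}=\mu_n\lambda_n/\hat m_n.\tag{2.3}$$

The unknown factor $\gamma_0\tau^2$ cancels, so $\lambda_n^c$ can be computed from the data.

**Theorem 3.** *Assume (C1)–(C4) and $H_0$, and let $B\to\infty$ with $\log B=O(\log n)$. With permutations,*

$$\sigma_n^{-1}(\lambda_n^c-\mu_n)\xrightarrow{d}N(0,1).$$

*If $g$ is symmetric, the same holds with sign changes.*

### 2.4. Asymptotic power

Consider the alternatives

$$H_{1n}:\theta=\theta_0+n^{-1/2}h^{-1/4}\Delta,$$

where $\Delta$ is a fixed continuous function on $\Omega$. Put $\eta=\Delta(U)^TW$ and $\sigma_0=h^{1/2}\sigma_n$.

**Theorem 4.** *Assume (C1)–(C4), and let $g$ be symmetric and absolutely continuous with $I_g<\infty$. Use the reparameterized version and sign changes, with $B$ as in Theorem 3. Under $H_{1n}$,*

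$$\sigma_n^{-1}(\lambda_n^c-\mu_n)\xrightarrow{d}N(d_2,1),\qquad d_2=\frac{E\eta^2+(E\eta)^2}{2\tau^2\sigma_0}.$$

Where the theory of Fan, Zhang, and Zhang (2001) applies, the least-squares GLR has drift $E\eta^2/\{2\operatorname{var}(\varepsilon)\sigma_0\}$. The ratio of the drifts is thus at least the classical Wilcoxon efficiency $\operatorname{var}(\varepsilon)/\tau^2$. The term $(E\eta)^2$, which does not appear in Theorem 2 of Feng et al. (2016), comes from cross products in the Walsh averages.

## 3. Discussion

Under (C1)–(C4), the Wilks phenomenon for the WGLR can fail only through its centering, and (2.3) repairs that failure. For the uncorrected statistic with finite Fisher information, Corollary 1 requires $nh^{3/2}/\log^{c_0}n\to\infty$. This is a logarithmic factor stronger than the condition stated by Feng et al. (2016). We have not removed that factor, nor proved that the exponent $3/2$ is necessary in that case. Theorems 1, 3 and 4 carry no such restriction. Composite null hypotheses and heteroscedastic errors are not treated here, since the null residuals are then no longer exchangeable.

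## References

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer, Heidelberg.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261-277.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110**, 14557-14562.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29**, 153-193.

Fan, J. and Zhang, J. (2004). Sieve empirical likelihood ratio tests for nonparametric functions. *Ann. Statist.* **32**, 1858-1907.

Feng, L., Wang, Z., Zhang, C. and Zou, C. (2016). Nonparametric testing in regression models with Wilcoxon-type generalized likelihood ratio. *Statist. Sinica* **26**, 137-155.

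Feng, L., Zou, C. and Wang, Z. (2012). Local Walsh-average regression. *J. Multivariate Anal.* **106**, 36-48.

Feng, L., Zou, C., Wang, Z. and Zhu, L. (2015). Robust comparison of regression curves. *Test* **24**, 185-204.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13-38. Birkhäuser, Boston.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* **108**, 741-748.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356-366.

Rocke, D. M. (1989). Bootstrap Bartlett adjustment in seemingly unrelated regression. *J. Amer. Statist. Assoc.* **84**, 598-601.

Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. *Ann. Statist.* **36**, 1346-1374.

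Shang, S., Zou, C. and Wang, Z. (2012). Local Walsh-average regression for semiparametric varying-coefficient models. *Statist. Probab. Lett.* **82**, 1815-1822.

Wang, L. and Qu, A. (2007). Robust tests in regression models with omnibus alternatives and bounded influence. *J. Amer. Statist. Assoc.* **102**, 347-358.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* **75**, 263-289.

## Appendix A: Notation and two lemmas

Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on $n$. Besides the Hoeffding, Bernstein and bounded-differences inequalities, we use three published facts.

**(F1)** (Giné, Latała, and Zinn (2000), Proposition 2.4 and Section 2.5.) Let $k_{ij}$, $i<j\le m$, be degenerate kernels in independent variables. Suppose they are bounded by one, with conditional second moment at most $\varsigma$ given either argument. Then $\|\sum k_{ij}\|_r\le Cr^2(1+m\varsigma^{1/2})$ for all $r>2$.

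**(F2)** (de Jong (1987), Theorem 5.2.) Consider a quadratic form with symmetric zero-diagonal matrix in independent, uniformly bounded, standardized variables. It is asymptotically normal if the ratio of the operator norm to the Frobenius norm tends to zero.

**(F3)** (Chen, Goldstein, and Shao (2011), Theorem 3.1.) A sum of independent centered variables, each bounded by $a$, is within Wasserstein-1 distance $Ca$ of the centered normal law with the same variance.

For a given $u$, which we suppress, put $z_{ij}=z_i+z_j$, $a_{ij}=N^{-2}w_iw_jz_{ij}$, and

$$\bar w=\frac1N\sum w_j,\quad \bar z=\frac1N\sum w_jz_j,\quad \Gamma=\frac1N\sum w_jz_jz_j^T,\quad \Gamma^*=\frac1N\sum w_j^2z_jz_j^T,$$

$$v_k=N^{-1}w_k\Gamma^{-1}z_k,\qquad H=2\gamma_0(\bar w\Gamma+\bar z\bar z^T).$$

Let $S_{ik}=z_i^Tv_k$, evaluated at $u=U_i$. Thus $S$ is the local linear smoother matrix. Put $L=(S+S^T-S^TS)/2$.

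**Lemma 1.** *There are design events $\mathcal D_n$ with $P(\mathcal D_n)\to1$ on which every interval of length $h$ contains at most $CN$ of the $U_i$, and $\Gamma(U_i)\succeq cI$ for all $i$. Moreover,*

$$2\sum_{i\ne j}L_{ij}^2=\sigma_n^2\{1+o_p(1)\},\qquad \operatorname{tr}L=\mu_n+O_p(1+h^{-1}N^{-1}).$$

**Proof.** Let $\Lambda=f\Sigma$. The matrix $E\Gamma(u)$ is uniformly positive definite, since at least half of each window lies in $\Omega$. At distance at least $h$ from the boundary,

$$E\Gamma(u)=\operatorname{diag}\Big(1,\int t^2K\Big)\otimes\Lambda(u)+O(h),\qquad E\Gamma^*(u)=\operatorname{diag}\Big(\int K^2,\int t^2K^2\Big)\otimes\Lambda(u)+O(h).\tag{A.1}$$

As $N/\log n\to\infty$, Bernstein's inequality and a union bound give the bound on counts. They also show that $\Gamma(U_i)$ and $\Gamma^*(U_i)$ differ from $E\Gamma(u)$ and $E\Gamma^*(u)$ at $u=U_i$ by $o_p(1)$, uniformly in $i$. This yields $\mathcal D_n$.

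The same argument, applied to the sum defining $(S^TS)_{ij}$, gives

$$NL_{ij}=\Big(K-\frac12K*K\Big)\Big(\frac{U_j-U_i}h\Big)W_i^T\Lambda(U_i)^{-1}W_j+o_p(1),$$

uniformly over $i\ne j$ with $U_i$ at least $3h$ from the boundary. Also $L_{ij}=0$ if $|U_i-U_j|>2h$, and the remaining $i$ contribute $O(1)$ to $\sum L_{ij}^2$. Twice the sum of squares of the leading terms of the $L_{ij}$ is a U-statistic with mean $\sigma_n^2\{1+o(1)\}$ and relative variance $O(n^{-1}+n^{-2}h^{-1})$. This proves the first formula.

Next,

$$\operatorname{tr}L=N^{-1}\sum_iz_i^T\{K(0)\Gamma^{-1}-\tfrac12\Gamma^{-1}\Gamma^*\Gamma^{-1}\}z_i,$$

with the $i$th term evaluated at $U_i$. Expand in $(\Gamma,\Gamma^*)$ about the means.

* The zeroth-order term is an i.i.d. sum with variance $O(n/N^2)$ and, by (A.1), mean $\mu_n+O(1)$.
* The quadratic remainder, and the contribution of observation $i$ to its own matrices, total $O_p(n/N^2)$.
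* The rest is $N^{-2}\sum_{i\ne k}\zeta_{ik}$. Here $\zeta_{ik}$ has conditional mean zero given observation $i$, conditional mean $O(h)$ given observation $k$, and second moment $O(h)$. Its variance is $O\{N^{-4}(n^3h^2+n^2h)\}=O(n/N^2)$.

Since $n/N^2=h^{-1}N^{-1}$, the second formula follows. □

From now on we condition on a design in $\mathcal D_n$, unless stated otherwise. All bounds are uniform over such designs and over $u\in\{U_i\}$. The entries of $S$ and $L$ are $O(N^{-1})$, and their absolute row and column sums are bounded. Since $\bar z$ is the first column of $\Gamma$, we have $\bar z^T\Gamma^{-1}z_k=1$. Hence

$$2\gamma_0\sum_{j\ne k}a_{kj}=Hv_k+O(N^{-2}),\qquad 2\gamma_0\sum_{i<j}a_{ij}z_{ij}^T=H+O(N^{-1}).\tag{A.2}$$

By (C3), $g$ is bounded and $\|g(\cdot+t)-g\|_1\le C|t|$, so $\psi$ and $\gamma$ are Lipschitz. The function

$$\Psi(a)=E(|\varepsilon_1+\varepsilon_2-a|-|\varepsilon_1+\varepsilon_2|)$$

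satisfies $\Psi(0)=\Psi'(0)=0$ and $\Psi''=2\gamma$. In particular, $\Psi(a)\asymp a^2$ on bounded sets.

Following a convention from random matrix theory, write $A\prec A'$, or $A=O_\prec(A')$, if for some absolute $c$ and every $M$,

$$P(|A|>A'\log^cN)\le C_MN^{-M}.$$

For nonrandom quantities, $\tilde O(a)$ means $O(a\log^cN)$.

We allow $y_j=\varepsilon_j+\delta_j$ with nonrandom $|\delta_j|\le CN^{-1/2}$. The fitted value $\hat\phi_i=y_i-\hat\varepsilon_i$ equals $z_i^T\hat t$ at $u=U_i$, where $\hat t$ minimizes

$$\Phi(t)=N^{-2}\sum_{i\le j}w_iw_j|\varepsilon_i+\varepsilon_j-\rho_{ij}(t)|,\qquad \rho_{ij}(t)=z_{ij}^Tt-\beta_i-\beta_j,\quad \beta_j=\delta_j+b_j.$$

In the reparameterized version $b_j=0$. In the direct version $b_j=O(h^2)$ is the error of the linear Taylor approximation of $\theta_0(U_j)^TW_j$ at $u$. In both cases $|\beta_j|\le CN^{-1/2}$ in the window.

Put $\xi_j=\xi(y_j)$. Let $\hat t_{\mathcal A}$ be the minimizer when the observations in $\mathcal A$ are deleted.

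**Lemma 2.** *The following hold, also after a bounded number of observations has been deleted.*

*(a) $P(|\hat t|>1)\le Ce^{-cN}$, and $\hat t\prec N^{-1/2}$.*

*(b) $\hat t=\sum_kv_k(\xi_k+b_k)+O_\prec(N^{-1})$.*

*(c) If $|\mathcal A|\le4$, then $\hat t=\hat t_{\mathcal A}+\sum_{k\in\mathcal A}v_k\xi_k+O_\prec(N^{-3/2})$.*

*(d) Let $\hat t(x)$ be the minimizer when $\varepsilon_k$ is replaced by $x$. Simultaneously for all real $x,x'$,*

$$|\hat t(x)-\hat t_{\{k\}}|\prec N^{-1},\qquad |\hat t(x)-\hat t(x')|\prec N^{-2}+N^{-1}|x-x'|.$$

**Proof.** We use only the design properties defining $\mathcal D_n$, and these survive a bounded number of deletions.

*Step 1: localization.* Let $C'N^{-1/2}\le r\le1$, with $C'$ large. For $|t|=r$, the mean of $\Phi(t)-\Phi(0)$ is at least $cr^2$, because $\Psi(a)\asymp a^2$ and $H\succeq cI$. Changing one error changes this difference by at most $Cr/N$, and $\Phi$ is $C$-Lipschitz. The bounded-differences inequality on a $c'r^2$-net of the sphere, together with convexity, gives

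$$P\{\sup_x|\hat t(x)|>r\}\le Cr^{-2(p+1)}e^{-cNr^2}.$$

This proves (a). It also lets us assume that all minimizers below have norm at most $N^{-1/2}\log N$.

*Step 2: increments of the score.* Let

$$D(t)=\sum_{i\le j}a_{ij}\operatorname{sgn}\{\varepsilon_i+\varepsilon_j-\rho_{ij}(t)\}.$$

Write its off-diagonal part as $M(t)+V(t)$, where $M(t)=-\sum_{i<j}a_{ij}\Psi'(\rho_{ij}(t))$ is the mean.

Consider a sum, over pairs in the window, of bounded multiples of $1\{\varepsilon_i+\varepsilon_j\in I_{ij}\}$, where the intervals $I_{ij}$ have length at most $l\le C$. In its Hoeffding decomposition, the linear part has $O(N)$ independent terms bounded by $CNl$. The degenerate part is covered by (F1), with $\varsigma=Cl$ and $r=\log^2N$. So the sum differs from its mean by

$$O_\prec(1+Nl^{1/2}+N^{3/2}l).$$

Apply this at all points, and pairs of points, of an $N^{-2}$-net of $\{|t|\le2\}$. First, simultaneously in $t$, only $O_\prec(1)$ pairs have $|\varepsilon_i+\varepsilon_j-\rho_{ij}(t)|\le CN^{-2}$. This controls the discretization error. Then, simultaneously for $|t|,|t'|\le2$,

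$$|V(t)-V(t')|\prec N^{-2}+N^{-1}|t-t'|^{1/2}+N^{-1/2}|t-t'|.\tag{A.3}$$

Also, simultaneously for $|t|\le2$ and all intervals $I$,

$$\#\{j:w_j>0,\ \varepsilon_j+\beta_j-z_j^Tt\in I\}\prec1+N|I|.\tag{A.4}$$

Indeed, it suffices to take $t$ in an $N^{-1}$-net and to count the points within $C/N$ of a given one. Conditionally on that point, the count has bounded mean, and Bernstein's inequality applies.

By (A.2) and the Lipschitz property of $\gamma$, we have $\nabla M(t)=-H+O(N^{-1/2}+|t|)$. The diagonal terms of $D$ are controlled by (A.4). Hence, simultaneously for $|t|,|t'|\le N^{-1/2}\log N$,

$$D(t)-D(t')=-H(t-t')+O_\prec\big(N^{-2}+N^{-1}|t-t'|^{1/2}+N^{-1/2}|t-t'|\big).\tag{A.5}$$

Absorbing the last two terms by the inequality of arithmetic and geometric means, we get

$$|t-t'|\prec|D(t)-D(t')|+N^{-2}.\tag{A.6}$$

At a minimizer, $0\in\partial\Phi$, so $|D|$ is at most $CN^{-2}$ times the number of vanishing terms in $\Phi$. By the two counting bounds, this is $O_\prec(N^{-2})$. It remains so simultaneously for all values $x$ of $\varepsilon_k$, since (A.4) counts the pairs containing $k$.

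*Step 3: conclusions.* By (A.5), $H\hat t=D(0)+O_\prec(N^{-1})$. The diagonal and degenerate parts of $D(0)$ are $O_\prec(N^{-1})$, and

$$M(0)=2\gamma_0\sum_{i<j}a_{ij}(\beta_i+\beta_j)+O(N^{-1}).$$

The linear part differs from $\sum_{i\ne j}a_{ij}\psi(\varepsilon_i)$ by $O(N)$ independent centered terms of size $O(N^{-3/2})$. So (A.2) gives $\hat t=\sum v_k\{\xi(\varepsilon_k)+\beta_k\}+O_\prec(N^{-1})$. The variables $\xi_k-\xi(\varepsilon_k)-\delta_k$ are $O(N^{-1/2})$ and have means $O(N^{-1})$. Hoeffding's inequality now gives (b).

Let $D_{-k}$ be the score without observation $k$, and let

$$R_k(x,t)=\sum_{j\ne k}a_{kj}\operatorname{sgn}\{x+\varepsilon_j-\rho_{kj}(t)\}.$$

Step 2 gives, simultaneously in $x$,

$$D_{-k}(\hat t(x))+R_k(x,\hat t(x))\prec N^{-2},\qquad D_{-k}(\hat t_{\{k\}})\prec N^{-2}.\tag{A.7}$$

We have $|R_k|\le C/N$ and, by (A.4),

$$|R_k(x,t)-R_k(x',t')|\prec N^{-2}+N^{-1}(|x-x'|+|t-t'|).$$

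Both parts of (d) follow from (A.6) applied to $D_{-k}$.

Finally, (A.5), (A.7) and (d) yield $H(\hat t-\hat t_{\{k\}})=R_k(\varepsilon_k,0)+O_\prec(N^{-3/2})$. By Hoeffding's inequality given $\varepsilon_k$, and (A.2), the right side is $Hv_k\xi_k+O_\prec(N^{-3/2})$. A deletion changes the remaining $v_k$ by $O(N^{-2})$, so iteration gives (c). □

Henceforth every minimizer of norm greater than one is replaced by zero. Call the resulting statistic $\bar\lambda_n$. Lemma 2 still holds, and

$$P(\bar\lambda_n\ne\lambda_n)\le Cne^{-cN},\tag{A.8}$$

which is smaller than any power of $1/n$. The local quantities below are now bounded, so bounds in the sense of $\prec$ pass to expectations as $\tilde O$ bounds.

## Appendix B: Proof of Theorem 1

Let $\tilde\phi_i=\sum_kS_{ik}(\xi_k+b_k)$, with $b_k$ evaluated at $u=U_i$. For a pair $(i,j)$ write

$$e=y_i+y_j,\qquad T=\hat\phi_i+\hat\phi_j,\qquad \tilde T=\tilde\phi_i+\tilde\phi_j,$$

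$$\ell_{ij}=|e|-|e-T|,\qquad q_{ij}=2\gamma_0\tilde T(\xi_i+\xi_j)-\gamma_0\tilde T^2.$$

Divide $\Omega$ into consecutive cells of length $h$, the last possibly shorter. For two cells $I,I'$, let $\mathcal R_{II'}=N^{-1}\sum(\ell_{ij}-q_{ij})$, summed over pairs $i\le j$ with one point in each cell.

**Proposition 1.** *For $i\ne j$, $E(\ell_{ij}-q_{ij})=\tilde O(N^{-3/2})$. Moreover, $E\mathcal R_{II'}$ and $E\mathcal R_{II'}^2$ are both $\tilde O(N^{-1/2})$.*

**Proof.** The terms with $i=j$ contribute $O_\prec(N^{-1/2})$, so let $i\ne j$. Put $\Theta(e,a)=|e-a|-|e|+a\operatorname{sgn}e$. Then $\Theta(e,0)=0$ and

$$|\Theta(e,a)-\Theta(e,a')|\le2|a-a'|\,1\{|e|\le|a|\vee|a'|\},\qquad E\Theta(e,a)=\gamma_0a^2+O\{a^2(|a|+N^{-1/2})\}.$$

We have $\ell_{ij}-q_{ij}=\Upsilon_{ij}+\tilde Td_{ij}$, where

$$\Upsilon_{ij}=(T-\tilde T)\operatorname{sgn}e-\Theta(e,T)+\gamma_0\tilde T^2,\qquad d_{ij}=\operatorname{sgn}e-\psi(y_i)-\psi(y_j).$$

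Take $\mathcal A\supset\{i,j\}$ with $|\mathcal A|\le4$. Let $T^\circ$ be $T$ with the observations in $\mathcal A$ deleted from both fits. Put $c_m=S_{im}+S_{jm}$ and $\tilde T^\circ=\tilde T-\sum_{m\in\mathcal A}c_m\xi_m$. Both $T^\circ$ and $\tilde T^\circ$ are independent of the errors in $\mathcal A$. By Lemma 2, the four versions of $T$ are $O_\prec(N^{-1/2})$, they differ by $O_\prec(N^{-1})$, and

$$T-\tilde T=T^\circ-\tilde T^\circ+O_\prec(N^{-3/2}).$$

Let $\Upsilon_{ij}^\circ$ be $(T^\circ-\tilde T^\circ)\operatorname{sgn}e-\Theta(e,T^\circ)$ minus its conditional mean given the errors outside $\mathcal A$. That mean is $-\gamma_0\tilde T^2+O_\prec(N^{-3/2})$. With $\chi_{ij}=1\{|e|\le CN^{-1/2}\log N\}$, we obtain

$$|\Upsilon_{ij}^\circ|\prec N^{-1}+N^{-1/2}\chi_{ij},\qquad |\Upsilon_{ij}-\Upsilon_{ij}^\circ|\prec N^{-3/2}+N^{-1}\chi_{ij}.$$

Since $E\chi_{ij}=\tilde O(N^{-1/2})$, both $E\Upsilon_{ij}$ and $E\Upsilon_{ij}^2$ are $\tilde O(N^{-3/2})$.

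For disjoint pairs take $\mathcal A=\{i,j,k,l\}$. Conditional independence gives $E\Upsilon_{ij}^\circ\Upsilon_{kl}^\circ=0$, and $\chi_{ij},\chi_{kl}$ are independent. Hence $E\Upsilon_{ij}\Upsilon_{kl}=\tilde O(N^{-5/2})$.

For the other term, direct calculation gives

$$Ed_{ij}=O(N^{-1}),\qquad E(d_{ij}\mid y_i)=O(N^{-1/2}),\qquad E(\tilde T^\circ)^2=O(N^{-1}).$$

Substitute $\tilde T=\tilde T^\circ+\sum_{\mathcal A}c_m\xi_m$, where $c_m=O(N^{-1})$, and expand. This gives $E(\tilde Td_{ij})=O(N^{-3/2})$. The expected product of two such terms is $O(N^{-3})$ for disjoint pairs, $O(N^{-3/2})$ for pairs sharing one index, and $O(N^{-1})$ for equal pairs.

In $\mathcal R_{II'}^2$ there are $O(N^4)$, $O(N^3)$ and $O(N^2)$ products of these three types, respectively. Summation completes the proof. □

**Proof of Theorem 1.** Let $J=\{(n+2)I+\mathbf 1\mathbf 1^T\}/(n+1)$. For vectors $x,x'$, we have $\sum_{i\le j}(x_i+x_j)(x_i'+x_j')=(n+1)x^TJx'$. Therefore

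$$\bar\lambda_n=\tau^{-2}\Big(\xi^TJ\tilde\phi-\frac12\tilde\phi^TJ\tilde\phi\Big)+\mathcal R_n,\qquad \mathcal R_n=\frac{N}{2\gamma_0\tau^2(n+1)}\sum_{I\le I'}\mathcal R_{II'}.\tag{B.1}$$

Each of the $O(h^{-2})$ variables $\mathcal R_{II'}$ depends only on the errors in $I$, $I'$ and adjacent cells. It is thus uncorrelated with all but $O(h^{-1})$ of the others. By Proposition 1,

$$E\mathcal R_n=\tilde O(h^{-1}N^{-1/2}),\qquad \operatorname{var}\mathcal R_n=\tilde O(h^{-1}N^{-1/2})=o(h^{-1}).\tag{B.2}$$

Put $\tilde L=(JS+S^TJ-S^TJS)/2$. The entries of $\tilde L-L$ are $O(1/n)$. So $\tilde L$ has bounded operator norm, and both formulas of Lemma 1 hold for $\tilde L$.

Under $H_0$, the $\xi_i$ are i.i.d., bounded and centered, with variance $\tau^2$. The first term of (B.1) equals $\tau^{-2}\xi^T\tilde L\xi$ in the reparameterized version. In the direct version it differs from this by a constant $O(nh^4)$ and a centered linear form of variance $O(nh^4)$. Here $nh^4=o(h^{-1/2})$.

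Define $m_n=E\bar\lambda_n$ on $\mathcal D_n$, and $m_n=\mu_n$ elsewhere. Then

$$m_n=\operatorname{tr}L+\tilde O(h^{-1}N^{-1/2})+o(h^{-1/2}),\tag{B.3}$$

so $m_n/\mu_n\to1$ in probability by Lemma 1. The diagonal part of $\xi^T\tilde L\xi$ has variance $O(n/N^2)=o(h^{-1})$. Hence

$$\Big\|\bar\lambda_n-m_n-\tau^{-2}\sum_{i\ne j}\tilde L_{ij}\xi_i\xi_j\Big\|_2=o(h^{-1/2}).\tag{B.4}$$

The theorem follows from (F2), Lemma 1 and (A.8). □

## Appendix C: Proofs of Theorem 2 and Corollary 1

We work under $H_0$. Until Step 2 of the proof of Theorem 2, we also assume $|b_j|\le C/N$. By Lemma 2(b), $\hat t$ and its deleted versions then have mean $\tilde O(N^{-1})$.

Let $F(a)=E\{\xi(\varepsilon)\psi(\varepsilon-a)\}$. Its derivative $-2\int\xi(x)g(x)g(a-x)dx$ is Lipschitz by (C3), and $F(0)=2\gamma_0\tau^2$. Thus

$$EF(A)=2\gamma_0\tau^2+\tilde O(N^{-1})\quad\text{whenever }|EA|+EA^2=\tilde O(N^{-1}).\tag{C.1}$$

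Let $M_{-k}$ and $V_{-k}$ denote $M$ and $V$ without observation $k$. At scale $N^{-1}$, (A.3) bounds the increments of $V_{-k}$ only by $N^{-3/2}$. The next lemma shows that their expectations are smaller, even at the random point $\hat t$.

**Lemma 3.** *Uniformly over nonrandom $|\zeta|\le C/N$,*

$$E\big[\xi_k\{V_{-k}(\hat t+\zeta)-V_{-k}(\hat t)\}\big]=\tilde O(N^{-2}),\qquad E\{V_{-k}(\hat t_{\{k\}}+\zeta)-V_{-k}(\hat t_{\{k\}})\}=\tilde O(N^{-2}).$$

**Proof.** Since $\sum|a_{ij}|\le C$, it suffices to treat one pair $i<j$ not containing $k$. Put $\zeta'=z_{ij}^T\zeta$ and $\rho_0=\rho_{ij}(\hat t_{\{i,j\}})$. Let $\rho(x)$ be the value of $\rho_{ij}(\hat t)$ when $\varepsilon_i=x$. The pair contributes $a_{ij}$ times

$$\big[\operatorname{sgn}\{x+\varepsilon_j-\rho(x)-\zeta'\}-\operatorname{sgn}\{x+\varepsilon_j-\rho(x)\}\big]+\big[\Psi'(\rho(x)+\zeta')-\Psi'(\rho(x))\big],\tag{C.2}$$

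evaluated at $x=\varepsilon_i$. The second bracket is $2\zeta'\gamma(\rho_0)+O_\prec(N^{-2})$.

For the first bracket, let $x_0=\rho_0-\varepsilon_j$, which does not involve $\varepsilon_i$. Let $l$ be a suitable power of $\log N$. By Lemma 2(d), there is an event not involving $\varepsilon_i$, of probability $1-O(N^{-M})$ for every $M$, on which

$$\sup_x|\rho(x)-\rho_0|\le l/N,\qquad |\rho(x)-\rho(x_0)|\le l(N^{-2}+N^{-1}|x-x_0|).$$

On this event, replace $\rho(x)$ by $\rho(x_0)$ in the first bracket. Both the old and the new bracket vanish unless $|x-x_0|\le Cl/N$. For such $x$ we have $|\rho(x)-\rho(x_0)|\le Cl^2N^{-2}$. So the two brackets differ only on a set of $x$ of Lebesgue measure $O(l^2N^{-2})$.

Integration against the bounded density $g(x)$ therefore gives

$$-2\int_0^{\zeta'}g\{\rho(x_0)-\varepsilon_j+t\}dt+O(l^2N^{-2})=-2\zeta'g(x_0)+O\{N^{-1}\operatorname{osc}(x_0)+l^2N^{-2}\}.$$

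Here $\operatorname{osc}(x)$ is the oscillation of $g$ on $[x-Cl/N,x+Cl/N]$. Bounded variation gives $\int\operatorname{osc}(x)dx\le Cl/N$.

Now integrate over $\varepsilon_j$, which is independent of $(\rho_0,\xi_k)$. The leading term becomes $-2\zeta'\gamma(\rho_0)$, and the error is $\tilde O(N^{-2})$. This cancels the second bracket of (C.2) and proves the first claim. The second is the same argument for the sample without $k$. □

Put $\omega_0(x)=\gamma_0-E\gamma(\sqrt xZ)$, $\Xi=\sum_kv_kv_k^T$, and

$$\Pi=2\sum_{i<j}a_{ij}z_{ij}^T\,\omega_0(\tau^2z_{ij}^T\Xi z_{ij}).$$

**Lemma 4.** $E(\xi_k\hat t)=\tau^2(v_k+H^{-1}\Pi v_k)+\tilde O(N^{-2})$.

**Proof.** Write $t'=\hat t_{\{k\}}$, so that $\hat t-t'=v_k\xi_k+O_\prec(N^{-3/2})$. By (A.7), and (A.4) for the diagonal terms,

$$\{M_{-k}(\hat t)-M_{-k}(t')\}+R_k(\varepsilon_k,\hat t)+\{V_{-k}(\hat t)-V_{-k}(t')\}\prec N^{-2}.\tag{C.3}$$

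We multiply by $\xi_k$ and take expectations term by term.

*First term.* The gradient of $M_{-k}$ is Lipschitz and equals $-H+\Pi(t)+O(N^{-1})$, where

$$\Pi(t)=2\sum_{i<j}a_{ij}z_{ij}^T\{\gamma_0-\gamma(z_{ij}^Tt)\}=O(|t|).$$

As $t'$ is independent of $\xi_k$, this term contributes

$$-HE(\xi_k\hat t)+\tau^2E\{\Pi(t')\}v_k+\tilde O(N^{-2}).$$

Lemma 2, (F3) and the Lipschitz property of $\gamma$ give $E\Pi(t')=\Pi+\tilde O(N^{-1})$.

*Second term.* In the $j$th summand of $R_k$, replace $\hat t$ by $\hat t_{\{k,j\}}$. This changes the sign with probability $\tilde O(N^{-1})$. After the replacement, the expectation of $\xi_k$ times the sign is $EF\{\rho_{kj}(\hat t_{\{k,j\}})\}$. By (C.1) and (A.2), the contribution is $\tau^2Hv_k+\tilde O(N^{-2})$.

*Third term.* Let $\bar V(t)$ be the average of $V_{-k}$ over the cube of side $N^{-1}$ centered at $t$. By (A.3), the oscillation of $V_{-k}$ at this scale is $O_\prec(N^{-3/2})$. So $\bar V$ has Lipschitz constant $O_\prec(N^{-1/2})$ on $\{|t|\le3/2\}$. Therefore

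$$\begin{aligned}E\{\xi_kV_{-k}(\hat t)\}&=E\{\xi_k\bar V(\hat t)\}+\tilde O(N^{-2})\\&=E\{\xi_k\bar V(t'+v_k\xi_k)\}+\tilde O(N^{-2})\\&=E\{\xi_kV_{-k}(t')\}+\tilde O(N^{-2}).\end{aligned}$$

The first line uses the first part of Lemma 3, and the second uses the Lipschitz bound. The third uses the second part of Lemma 3, conditionally on $\varepsilon_k$. So this term contributes $\tilde O(N^{-2})$.

Adding the three contributions in (C.3) proves the lemma. □

**Proof of Theorem 2.**

*Step 1: expansion of the mean.* Take a pair with $|U_i-U_j|>2h$, so that the two fits use disjoint sets of errors. Use the notation of Appendix B with $\mathcal A=\{i,j\}$. Then

$$T-T^\circ=c_i\xi_i+c_j\xi_j+O_\prec(N^{-3/2}).\tag{C.4}$$

The difference $|e-T^\circ|-|e-T|$ equals $(T-T^\circ)\operatorname{sgn}(e-T^\circ)$, up to an error of at most $2|T-T^\circ|\,1\{|e-T^\circ|\le|T-T^\circ|\}$. Hence

$$E\ell_{ij}=-E\Psi(T^\circ)+E\{(T-T^\circ)\operatorname{sgn}(e-T^\circ)\}+\tilde O(N^{-2}).$$

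The signs of $e-T^\circ$ and $e$ differ with probability $\tilde O(N^{-1/2})$. By (C.4) and (C.1), replacing the first by the second costs

$$(c_i+c_j)E\{F(T^\circ)-F(0)\}+\tilde O(N^{-2})=\tilde O(N^{-2}).$$

Also $E(T^\circ\operatorname{sgn}e)=0$. Taylor's formula and (C.4) give $E\Psi(T^\circ)=E\Psi(T)+\tilde O(N^{-2})$. Consequently

$$E\ell_{ij}=2\gamma_0\{E(\hat\phi_i\xi_i)+E(\hat\phi_j\xi_j)\}-E\Psi(T)+\tilde O(N^{-2}).\tag{C.5}$$

Write $\Psi(a)=\gamma_0a^2+\Psi_3(a)$ and $\nu_i=\sum_kS_{ik}^2$. By independence, $ET^2=E\hat\phi_i^2+E\hat\phi_j^2+\tilde O(N^{-2})$.

Since $\Psi_3'(a)=O(a^2)$, replacing $T$ by $\sum_mc_m\xi_m$ in $E\Psi_3(T)$ costs $\tilde O(N^{-2})$. Since $\Psi_3''=2(\gamma-\gamma_0)$ is Lipschitz, replacing the $\xi_m$ one at a time by $N(0,\tau^2)$ variables costs $O(\sum|c_m|^3)=O(N^{-2})$. Finally, $\frac d{dx}E\Psi_3(\sqrt xZ)=-\omega_0(x)$. Thus

$$-E\Psi_3(T)=\int_0^{\tau^2(\nu_i+\nu_j)}\omega_0(x)dx+\tilde O(N^{-2}).$$

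By Lemma 2(b), $E\hat\phi_i^2=2\sum_kS_{ik}E(\hat\phi_i\xi_k)-\tau^2\nu_i+\tilde O(N^{-2})$. Lemma 4 then gives, at $u=U_i$,

$$E(\hat\phi_i\xi_i)-\tfrac12E\hat\phi_i^2=\tau^2\big\{S_{ii}-\tfrac12\nu_i+z_i^TH^{-1}\Pi(v_i-\Xi z_i)\big\}+\tilde O(N^{-2}).$$

There are $O(nN)$ pairs $i\ne j$ with $|U_i-U_j|\le2h$. For these, $E\ell_{ij}=O(N^{-1})$ by Proposition 1, and the leading terms just computed are also $O(N^{-1})$. The terms with $i=j$ contribute $o(1)$ to $m_n$. Summing (C.5), we find

$$m_n=\operatorname{tr}L+\mathcal B_1+\mathcal B_2+O(1)+\tilde O(h^{-1}N^{-1}),\tag{C.6}$$

where

$$\mathcal B_1=\sum_i\big\{z_i^TH^{-1}\Pi(v_i-\Xi z_i)\big\}_{u=U_i},\qquad \mathcal B_2=\frac1{2\gamma_0\tau^2n}\sum_{i<j}\int_0^{\tau^2(\nu_i+\nu_j)}\omega_0(x)dx.$$

Set $d_{1n}=(\mathcal B_1+\mathcal B_2)/\sigma_n$ on $\mathcal D_n$, and $d_{1n}=0$ elsewhere. Lemma 1 and (C.6) give the stated expansion.

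*Step 2: the upper bound and the remaining bandwidths.* With $\hat g$ the Fourier transform of $g$,

$$\omega_0(x)=\frac1{2\pi}\int\hat g(t)^2(1-e^{-xt^2/2})dt,\qquad \omega(x)=\frac1{2\pi}\int|\hat g(t)|^2(1-e^{-xt^2/2})dt.$$

So $|\omega_0|\le\omega$, and $\omega_0=\omega$ if $g$ is symmetric. Also, $\omega$ is increasing and concave with $\omega(0)=0$, whence

$$\min(1,a)\le\omega(ax)/\omega(x)\le\max(1,a).\tag{C.7}$$

As $\nu_i$, $v_i$ and $\Xi$ are $O(N^{-1})$, we get $|\mathcal B_1|+|\mathcal B_2|\le Ch^{-1}\omega(1/N)$. This is the bound $|d_{1n}|\le C\kappa_n$.

The assumption $|b_j|\le C/N$ can fail only for the direct version with $h>n^{-1/3}$. In that case $h^{-1/2}N^{-1/2}\le n^{-1/6}$. So $\kappa_n\to0$, and $(m_n-\mu_n)/\sigma_n=o_p(1)$ by (B.3) and Lemma 1. The expansion therefore holds in this case too.

*Step 3: the lower bound.* Let $g$ be symmetric, and let the design be random again. We have $\sum_kS_{ik}=1$, with at most $CN$ nonzero terms, so $\nu_i\ge c/N$. By (C.7),

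$$\mathcal B_2\ge ch^{-1}\omega(1/N).$$

It remains to show that $\mathcal B_1\ge-o_p\{h^{-1}\omega(1/N)\}$. Points within $h$ of the boundary contribute $O\{\omega(1/N)\}$. At the other points, by (A.1), $H$ and $N\Xi$ are uniformly within $o_p(1)$ of positive definite block-diagonal matrices $H_*(U_i)$ and $\Xi_*(U_i)$. Likewise,

$$N(v_i-\Xi z_i)=\Big\{K(0)-\int K^2\Big\}\binom{\Lambda(U_i)^{-1}W_i}{0}+o_p(1).$$

By (C.7), replacing $\Xi$ by $\Xi_*/N$ in $\Pi$ costs $o_p\{\omega(1/N)\}$ uniformly. After this replacement, and given $U_i$, the matrix $\Pi/\omega(1/N)$ is a U-statistic with variance $O(N^{-1})$, apart from an $O(N^{-1})$ contribution of observation $i$. Its mean $\Pi_n(U_i)$ is bounded and positive semidefinite.

With the superscript $11$ denoting the upper left block, it follows that

$$\frac{h\mathcal B_1}{\omega(1/N)}=\Big\{K(0)-\int K^2\Big\}\frac1n\sum_iW_i^T\big\{(H_*^{11})^{-1}\Pi_n^{11}\Lambda^{-1}\big\}(U_i)\,W_i+o_p(1).$$

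The summands are i.i.d. and bounded. Their conditional mean given $U_i$ is $\operatorname{tr}\{(H_*^{11})^{-1}\Pi_n^{11}\}/f\ge0$. Since $K(0)\ge\int K^2$ by (C2), Chebyshev's inequality completes the proof. □

**Proof of Corollary 1.** In (i), the logarithmic remainder in Theorem 2 is $o_p(1)$. In (ii), $\kappa_n\asymp(nh^{1+1/s})^{-s/2}$, and that remainder is $o_p(\kappa_n)$ because $s<2$. In either case, $\kappa_n\to0$ implies (1.3) by Theorem 1.

Now let $g$ be symmetric, and suppose $\kappa_n$ stays away from zero along a subsequence. Along it, $(m_n-\mu_n)/\sigma_n\ge c\kappa_n/2$ with probability tending to one. The conditional limit in Theorem 1 gives $\liminf P(\lambda_n>\mu_n)>1/2$, contradicting (1.3). If $\kappa_n\to\infty$, then $(\lambda_n-\mu_n)/\sigma_n\to\infty$ in probability. □

## Appendix D: Proofs of Theorems 3 and 4

By (A.8) and $\log B=O(\log n)$, all $B+1$ statistics may be replaced by their truncated versions. We use the identity

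$$\frac{\lambda_n^c-\mu_n}{\sigma_n}=\frac{\mu_n}{\hat m_n}\cdot\frac{\lambda_n-\hat m_n}{\sigma_n}.\tag{D.1}$$

**Proof of Theorem 3.** Given the design, $y^*$ has the same law as $y$. So (B.4) holds for $\bar\lambda_n(y^*)$, whose variance is $O(h^{-1})$. Therefore

$$\hat m_n=E\{\bar\lambda_n(y^*)\mid y\}+O_p\{(hB)^{-1/2}\}.\tag{D.2}$$

Given $y$, the conditional mean of $\sum_{i\ne j}\tilde L_{ij}\xi(y_i^*)\xi(y_j^*)$ is zero for sign changes, since $\xi$ is odd when $g$ is symmetric. For permutations it is

$$\Big(\sum_{i\ne j}\tilde L_{ij}\Big)\frac{\sum_{i\ne j}\xi_i\xi_j}{n(n-1)}=O(n)\,O_p(n^{-1}).$$

Conditional expectation does not increase the $L_2$ norm in (B.4). Hence $\hat m_n=m_n+o_p(h^{-1/2})$, and Theorem 1 and (D.1) finish the proof. □

**Proof of Theorem 4.** Now $b_j=0$ and $\delta_i=n^{-1/2}h^{-1/4}\Delta(U_i)^TW_i=O(N^{-1/2}h^{1/4})$. By (B.1),

$$\bar\lambda_n(y)=\tau^{-2}\xi^T\tilde L\xi+\mathcal R_n(y).$$

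Let $P^*$ be the law of $y^*$ given the design. Its coordinates are independent, with densities $\bar g_i=\{g(\cdot-\delta_i)+g(\cdot+\delta_i)\}/2$. Given the signs, $y^*$ follows the model of Appendix A with shifts $\pm\delta_i$. So Proposition 1 and (B.2) hold under both $P$ and $P^*$. In particular, (D.2) remains valid.

*The remainder.* The likelihood ratio $dP/dP^*$ is $\prod_i\{1+\pi_i(y_i)\}$, where

$$\pi_i=\frac{g(\cdot-\delta_i)-g(\cdot+\delta_i)}{2\bar g_i}$$

is odd and satisfies

$$E^*\pi_i^2\le\int\{g^{1/2}(x-\delta_i)-g^{1/2}(x+\delta_i)\}^2dx\le I_g\delta_i^2.$$

The minimizer of least norm is an odd function of $y$, so $\mathcal R_{II'}$ is even. It depends on a set $\mathcal I$ of $O(N)$ coordinates, and $\sum_{i\in\mathcal I}E^*\pi_i^2=O(h^{1/2})$.

Expand the product over $\mathcal I$. Its terms are orthogonal under $P^*$, and those of odd degree are orthogonal to $\mathcal R_{II'}$. By the Cauchy–Schwarz inequality,

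$$|E\mathcal R_{II'}-E^*\mathcal R_{II'}|\le(E^*\mathcal R_{II'}^2)^{1/2}\Big\{\cosh\Big(\sum_{i\in\mathcal I}E^*\pi_i^2\Big)-1\Big\}^{1/2}=\tilde O(N^{-1/4}h^{1/2}).$$

Summation over cells gives $E\mathcal R_n-E^*\mathcal R_n=o(h^{-1/2})$. With the variance bound in (B.2) and with (D.2), we obtain

$$\bar\lambda_n-\hat m_n=\tau^{-2}\sum_{i\ne j}\tilde L_{ij}\xi_i\xi_j+o_p(h^{-1/2}),$$

$$\hat m_n=\tau^{-2}\sum_i\tilde L_{ii}\xi_i^2+o_p(h^{-1})=\mu_n\{1+o_p(1)\}.$$

*The quadratic form.* We have $E\xi_i=\delta_i+O(\delta_i^2)$, and $\operatorname{var}\xi_i\to\tau^2$ uniformly. Split each $\xi_i$ into its mean and its centered part.

The centered quadratic part, divided by $\sigma_n$, tends to $N(0,1)$ by (F2). The linear part has variance $O(|\delta|^2)=O(h^{-1/2})$ and is negligible.

For the constant part, note that $S$ reproduces constant coefficient vectors and has bounded absolute row sums. Uniform continuity of $\Delta$ thus gives $|S\delta-\delta|=o(h^{-1/4})$. Also $\sum_i\tilde L_{ii}\delta_i^2=O(|\delta|^2/N)$. So the constant part equals

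$$\frac{\delta^TJ\delta}{2\tau^2}+o(h^{-1/2})=\frac{h^{-1/2}}{2\tau^2}\{E\eta^2+(E\eta)^2+o_p(1)\},$$

by the law of large numbers for the design. Dividing by $\sigma_n=h^{-1/2}\sigma_0$ and using (D.1) completes the proof. □
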